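\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}

\title{Convex Concentration of Independent Columns Passes\\ to the Resolvent, up to a Sharp Logarithm}
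\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\in\cM_{p,n}$, $p=O(n)$, have independent columns, each convexly concentrated with a bounded constant. Let $z$ be bounded and, with probability at least $1/2$, at a fixed distance from the spectrum of $XX^T/n$. We prove that the resolvent $Q=(zI_p-XX^T/n)^{-1}$ is itself convexly concentrated for the Frobenius norm, at the scale $\sqrt{(\log n)/n}$ and up to an exponentially small probability. The logarithm is necessary in general. It disappears for columns with independent bounded entries, and it disappears for linear observations. When the columns have bounded means, this gives a Gaussian tail for $\tr(AQ)$ around its deterministic equivalent at the scale $\|A\|_F/\sqrt n$, where Louart obtained the scale $\|A\|$. The main tool is a convex distance inequality that also controls the matrix second moments of the displacement.
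\end{abstract}

\section*{Introduction}

Lipschitz functions of a Gaussian vector concentrate independently of the dimension, and any Lipschitz image of the vector inherits this property. Talagrand \cite{Tal95} proved the same concentration for vectors with independent bounded entries, but only for \emph{convex} Lipschitz functions. We write $Z\in\CC(s)$ when
\[
\|f(Z)-\E f(Z)\|_{\psi_2}\le s\qquad\text{for every convex $1$-Lipschitz }f,
\]
where $\|\cdot\|_{\psi_2}$ is the subgaussian norm. This property survives affine maps, but in general not nonlinear ones. The nonlinear map of interest here sends a real matrix $X=(x_1,\dots,x_n)\in\cM_{p,n}$ to the resolvent
\[
Q^z=\Big(zI_p-\frac1nXX^T\Big)^{-1}.
\]
We write $\Sp$ for the spectrum of $XX^T/n$.

Guionnet and Zeitouni \cite{GZ00} applied convex concentration to spectral statistics, and Meckes and Szarek \cite{MS12} to traces of polynomials. Louart \cite{Lou22} treated the resolvent of a convexly concentrated matrix with independent columns. His main theorem states that, away from the spectrum, $\tr(A(Q^z-\tilde Q^z))$ has a Gaussian tail at the scale of the spectral norm $\|A\|$, up to a term $Ce^{-cn}$, and that $\|\E Q^z-\tilde Q^z\|_F=O(n^{-1/2})$. The deterministic equivalent $\tilde Q^z$ solves
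\begin{equation}\label{eq:fixed}
\tilde Q^z=\Big(zI_p-\frac1n\sum_{i=1}^n\frac{\Sigma_i}{1-\frac1n\tr(\Sigma_i\tilde Q^z)}\Big)^{-1},\qquad \Sigma_i=\E[x_ix_i^T].
\end{equation}
By \cite[Theorems 1.1 and 1.2]{Lou26}, this equation has a canonical solution, holomorphic on $\C\setminus\R_+$, with $\|\tilde Q^z\|\le1/|\im z|$. For $z\in\R_+$ we set $\tilde Q^z=\lim_{\eta\downarrow0}\tilde Q^{z+i\eta}$ when the limit exists.

It is suggested in \cite[Section 2]{Lou22} that concentration of \emph{linear} observations is the best one can obtain for the resolvent in this setting. We show that all convex observations concentrate, for the Frobenius norm, and we determine the rate. Concentration is required only of each column separately.

\begin{theorem}[Convex concentration of the resolvent]\label{thm:main}
Given $\gamma,K,\varepsilon>0$, there are $C,c>0$ with the following property. Let $X\in\cM_{p,n}$, $p\le\gamma n$, have independent columns $x_i\in\CC(\sigma)$, where $0<\sigma\le K$. Let $z\in\C$ satisfy
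\[
\PP\big(d(z,\Sp)\ge\varepsilon\big)\ge\tfrac12,\qquad \min\big(|z|,\|\E X\|^2/n\big)\le K^2 .
\]
Write $\PP_\cA$ and $\E_\cA$ for conditioning on $\cA=\{d(z,\Sp)\ge\varepsilon/2\}$. Then $\PP(\cA^c)\le Ce^{-cn}$, and the following hold for all $t>0$.
\begin{enumerate}
\item[(a)] For every quasi-convex $F:\cM_p(\C)\to\R$ that is $1$-Lipschitz for $\|\cdot\|_F$,
\[
\PP_\cA\big(|F(Q^z)-\E_\cA F(Q^z)|\ge\sigma t\big)\le C\exp\Big(-\frac{cnt^2}{\log(e+1/t)}\Big)+Ce^{-cn}.
\]
\item[(b)] The logarithm in (a) can be deleted if the columns are of \emph{Talagrand type}: $x_i=m_i+B_i\xi_i$, where $m_i,B_i$ are deterministic, $\|B_i\|\le\sigma$, and $\xi_i$ has at most $\gamma n$ entries, independent and with values in $[0,1]$.
\item[(c)] For every deterministic $A$ with $\|A\|_F\le1$,
\[
\PP_\cA\big(|\tr(A(Q^z-\E_\cA Q^z))|\ge\sigma t\big)\le Ce^{-cnt^2}+Ce^{-cn}.
\]
\item[(d)] If $\max_i\|\E x_i\|\le K$ and $n\ge C$, then $\tilde Q^z$ exists and $\|\E_\cA Q^z-\tilde Q^z\|_F\le C/\sqrt n$. Hence, for $\|A\|_F\le1$,
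\[
\PP_\cA\big(|\tr(A(Q^z-\tilde Q^z))|\ge t\big)\le Ce^{-cnt^2}+Ce^{-cn}.
\]
\end{enumerate}
\end{theorem}

Since $\|A\|_F\le\sqrt{\gamma n}\|A\|$, part (d) contains the main theorem of \cite{Lou22} in the setting where it is proved, namely $\sigma$ of order one and bounded means.\footnote{The introduction of \cite{Lou22} allows $\|\E x_i\|\le K\sqrt n$, whereas its Assumption 4.4 requires $\|\E x_i\|=O(1)$. Some restriction is needed in (d): for $X=\sqrt nI_n$ and $z=-1$, one has $Q^z=-\frac12I_n$ and $\tilde Q^z=\frac{1-\sqrt5}{2}I_n$. Parts (a)--(c) allow arbitrary means when $z$ is bounded.} For a test matrix of rank $r$, it improves the scale by the factor $\sqrt{r/n}$.

The main novelty lies in (a) and (b). They apply to $\|Q^z-M\|$ and $\|Q^z-M\|_F$ for any deterministic $M$, and to the supremum of $\re\tr(AQ^z)$ over any subset of the Frobenius unit ball. The method also applies to spectral projectors and to noncommutative polynomials (Remarks~\ref{rem:poly} and~\ref{rem:proj}).

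The rate in (b) and (c) is the one that Lipschitz concentration gives for a Gaussian matrix. In (a), neither the logarithm nor the independence can be removed, even if the whole matrix is convexly concentrated as in \cite{Lou22}.

\begin{theorem}[Optimality]\label{thm:sharp}
There are absolute constants $C,c>0$ such that, for every large enough power of two $n$, the following exist.
\begin{enumerate}
\item[(a)] A matrix $X\in\cM_{n,n}$ with independent centered columns and $X\in\CC(C)$ for $\|\cdot\|_F$, and a convex $1$-Lipschitz $F$, such that at $z=i/2$,
\[
\PP\Big(|F(Q^z)-a|\ge c\sqrt{(\log n)/n}\Big)\ge\tfrac13\qquad\text{for every }a\in\R.
\]
\item[(b)] A centered matrix $X\in\cM_{n/2,n}$ with dependent columns and $X\in\CC(C)$, such that at $z=-1$ the norm $\|Q^z\|$ equals $1$ or $1/2$, each with probability $1/2$.
\end{enumerate}
\end{theorem}

Much is known about linear observations. Under Lipschitz concentration, the Frobenius scale is available directly; see for instance \cite{Cho22}. Under moment assumptions on quadratic forms, \cite[Theorem 1.6]{Lou26} reaches this scale in $L^q$, for each fixed $q$ and for $z$ in a compact subset of $\C\setminus\R_+$. For columns with a common covariance, the anisotropic local laws of \cite{FMPW26,MM26} let $z$ approach the spectrum, which we do not do, at the price of a small power of $n$. What (c) and (d) add to these results, under our stronger concentration hypothesis, is a Gaussian tail down to probability $e^{-cn}$, valid also in spectral gaps. The bias estimate in (d) is that of \cite{Lou22,Lou26}. We prove it again because our hypotheses on $X$ and $z$ differ from theirs.

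Among nonlinear observations, the spectral norm of the resolvent has been studied for other models in \cite{BvH24,BDM26}. Convex concentration is known for tensor products of vectors with independent coordinates \cite{Ver20,Hu26}. The exponent in (a) has the form found by Huang and Tikhomirov \cite{HT21} for convex functions of independent subgaussian variables. We know of no earlier result at the Frobenius scale for general convex observations of the resolvent under convex concentration.

The idea of the proof is as follows. Convex concentration says that a typical matrix $Y$ is close to the barycenter of a random matrix $Z$ supported on any prescribed large set. This says little about nonlinear maps, because $D=Z-Y$ is small only on average. We show that, for independent columns, $\E DD^T$ and $\E D^TD$ can be made as small as $\E D$ in Frobenius norm. These two matrices control the whole remainder in the first-order expansion of the resolvent.

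\textbf{Section 1} collects preliminaries. \textbf{Section 2} constructs a coupling for one column. \textbf{Section 3} proves the second-order convex distance inequality and applies it to products and inverses. \textbf{Section 4} proves Theorem~\ref{thm:main}, and the appendix proves Theorem~\ref{thm:sharp}.

\section{Definitions and preliminary estimates}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The constants $C,c>0$ may change from line to line and depend at most on $\gamma,K,\varepsilon$. We use standard facts on the norms $\psi_1,\psi_2$ \cite[Chapter 2]{Ver18}. In particular, $\E\cosh(\lambda U)\le\exp(C\lambda^2\|U\|_{\psi_2}^2)$, and the same holds with $\psi_1$ when $|\lambda|\|U\|_{\psi_1}\le c$. For centered $U$, one may replace $\cosh$ by $\exp$.

A function is quasi-convex if its sublevel sets are convex. Testing distances to these sets shows that allowing quasi-convex $f$ in the definition of $\CC(s)$, as in \cite{Lou22}, changes $s$ only by an absolute factor. If $Z\in\CC(s)$ is conditioned on an event of probability at least $1/2$, or perturbed by a vector of norm at most $s$, the result is in $\CC(Cs)$ and the mean moves by at most $Cs$.

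The first lemma is a pointwise form of arguments from \cite{Ada15,AS19}.

\begin{lemma}\label{lem:point}
Let $\mu\in\CC(s)$. Let $g$ be convex and differentiable, with $\mu$-median $m$ and $L=2\|\nabla g\|_{L^2(\mu)}<\infty$. There is $\chi\ge0$ with $\|\chi\|_{\psi_2(\mu)}\le Cs$ and
\[
|g-m|\le(\|\nabla g\|+L)\chi .
\]
\end{lemma}
\begin{proof}
The function $\chi_1=d(\cdot,\{g\le m\})$ is convex, $1$-Lipschitz, and zero with probability at least $1/2$. Thus $\|\chi_1\|_{\psi_2}\le Cs$. By convexity, $g-m\le\|\nabla g\|\chi_1$.

The set $E=\{g\ge m,\ \|\nabla g\|\le L\}$ has measure at least $1/4$. The supremum $\tilde g$ of the tangent planes of $g$ at points of $E$ is convex and $L$-Lipschitz, with $\tilde g\le g$ everywhere and $\tilde g\ge m$ on $E$. Hence $\int\tilde g\,d\mu\ge m-CLs$ and $\|(m-\tilde g)_+\|_{\psi_2}\le CLs$. Take $\chi=\chi_1+(m-\tilde g)_+/L$, omitting the last term if $L=0$.
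\end{proof}

We deduce the form of the Hanson--Wright inequality of \cite{Ada15} that we need.

\begin{lemma}\label{lem:quad}
Let $Z\in\CC(s)$ and $\|\E Z\|\le s$. Then $\|\E ZZ^T\|\le Cs^2$ and, for every complex matrix $B$,
\[
\|Z^TBZ-\E Z^TBZ\|_{\psi_1}\le Cs^2\|B\|_F .
\]
If also $\|Z\|\le\rho$, then $\|Z^TBZ-\E Z^TBZ\|_{\psi_2}\le C\rho s\|B\|$.
\end{lemma}
\begin{proof}
The first bound follows by testing linear forms. For the others, decompose $B$ and assume it real and positive semidefinite, so that $g(x)=x^TBx$ is convex. The function $\|Bx\|$ is convex and $\|B\|$-Lipschitz, and $\E\|BZ\|^2\le Cs^2\|B\|_F^2$. So $\|\nabla g(Z)\|$ has $\psi_2$ norm at most $Cs\|B\|_F$, and Lemma~\ref{lem:point} gives the $\psi_1$ bound. On the ball of radius $\rho$, $g$ agrees with the supremum of its tangent planes at points of that ball, which is convex and $2\rho\|B\|$-Lipschitz.
\end{proof}

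Until the appendix, $X$ is as in Theorem~\ref{thm:main}, and
\[
W=(w_1,\dots,w_n)=\frac{X-\E X}{\sigma\sqrt n}.
\]
The columns $w_i$ are independent, centered, and in $\CC(n^{-1/2})$. For unit vectors $u,v$, independence gives $\|u^TWv\|_{\psi_2}\le C/\sqrt n$. A union bound over $\frac14$-nets gives $\PP(\|W\|\ge t)\le2\cdot9^{p+n}e^{-cnt^2}$. Thus each moment of $\|W\|$ is bounded, and we can fix a constant $\rho\ge\sqrt\gamma$ such that
\begin{equation}\label{eq:ball}
\PP(W\notin\cB)\le\tfrac14e^{-n},\qquad \cB=\{Y\in\cM_{p,n}:\|Y\|\le\rho\}.
\end{equation}

The \emph{truncated law} of $w_i$ is its law conditioned on $\|w_i\|\le\rho$. It is in $\CC(C/\sqrt n)$ and its mean has norm at most $C/\sqrt n$. On subsets of $\cB$, the product of the truncated laws equals the law of $W$ multiplied by a constant in $[1,4/3]$. For columns of Talagrand type, $\|w_i\|\le\sqrt\gamma$ and truncation changes nothing.

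A \emph{rounded law} is obtained by rounding a truncated column to a grid, with error at most $n^{-1/2}$. In the Talagrand case we round the entries of $\xi_i$ instead. A rounded law has finite support in the ball of radius $\rho+1$, is in $\CC(C/\sqrt n)$, and has mean of norm at most $C/\sqrt n$.

\section{Convex concentration through couplings}

Let $H(\nu|\mu)$ denote relative entropy. The function
\[
\omega(h)=h\log(e+1/h),\qquad\omega(0)=0,
\]
is increasing and concave, and $\omega(h)\ge h$. The next proposition bounds the barycentric transport cost of Gozlan, Roberto, Samson and Tetali. The second step of its proof is their duality \cite{GRST17}, written for finite supports.

\begin{proposition}\label{prop:transport}
Let $\mu\in\CC(s)$ have finite support, let $\nu\ll\mu$, and let $(\alpha,\beta)$ be either $(\mu,\nu)$ or $(\nu,\mu)$. There is a coupling $a\sim\alpha$, $b\sim\beta$ with
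\[
\E\big\|\E[b-a\mid a]\big\|^2\le Cs^2\omega(H(\nu|\mu)).
\]
\end{proposition}
\begin{proof}
Put $r=d\nu/d\mu$ and $h=H(\nu|\mu)$. We may assume $h>0$.

\emph{Step 1.} We claim that every differentiable convex $g$ satisfies
\begin{equation}\label{eq:dual}
\Big|\int g\,d(\nu-\mu)\Big|\le Cs\sqrt{\omega(h)}\,\|\nabla g\|_{L^2(\mu+\nu)}.
\end{equation}
Let $u=(r-1)^2/(r+1)$. By Lemma~\ref{lem:point} and Cauchy--Schwarz,
\[
\Big|\int(g-m)(r-1)\,d\mu\Big|\le C\|\nabla g\|_{L^2(\mu+\nu)}\Big(\int\chi^2u\,d\mu\Big)^{1/2}.
\]
Write $\chi^2=Cs^2\phi$ with $\int e^\phi d\mu\le2$, and put $\ell=\log(e+1/h)$. We have $u\le1+r$ and $\int u\,d\mu\le2\int(\sqrt r-1)^2d\mu\le2h$. The entropy inequality
\begin{equation}\label{eq:entropy}
\int f\,d\nu\le H(\nu|\mu)+\log\int e^f\,d\mu,
\end{equation}
applied to both $\nu$ and $\mu$ with $f=(\phi-\ell)_+$, gives
\[
\int\phi u\,d\mu\le2h\ell+\int(\phi-\ell)_+\,d(\mu+\nu)\le2h\ell+h+4e^{-\ell}\le7\omega(h).
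\]
This proves \eqref{eq:dual}.

\emph{Step 2.} By the minimax theorem, the minimal cost over couplings $\pi$ equals
\[
\sup_v\ \min_\pi\ \E_\pi\Big[\langle v(a),a-b\rangle-\tfrac14\|v(a)\|^2\Big],
\]
where $v$ ranges over vector-valued functions on the support of $\alpha$. Fix $v$. By Kantorovich duality, the minimum equals $\int\phi_1d\alpha-\int\phi_2d\beta$ for some functions satisfying $\phi_1(a)-\phi_2(b)\le\langle v(a),a-b\rangle-\frac14\|v(a)\|^2$ on the supports. The convex function
\[
f(x)=\max_a\Big\{\phi_1(a)+\tfrac14\|v(a)\|^2+\langle v(a),x-a\rangle\Big\}
\]
satisfies $f\le\phi_2$ on the support of $\beta$, and $\phi_1(a)\le f(x)+\|a-x\|^2$ for all $x$.

Let $g(x)=\min_y\{f(y)+2\|x-y\|^2\}$, with minimizer $x^*$. This Moreau envelope is convex and differentiable, and $\nabla g(x)=4(x-x^*)$ is a subgradient of $f$ at $x^*$. Since $g(x)=f(x^*)+\frac18\|\nabla g(x)\|^2$, we get
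\[
f\ge g+\tfrac18\|\nabla g\|^2,\qquad \phi_1(a)\le f(a^*)+\|a-a^*\|^2=g(a)-\tfrac1{16}\|\nabla g(a)\|^2 .
\]
Therefore, by \eqref{eq:dual},
\[
\int\phi_1d\alpha-\int\phi_2d\beta\le\int g\,d(\alpha-\beta)-\tfrac1{16}\|\nabla g\|^2_{L^2(\mu+\nu)}\le Cs^2\omega(h).\qedhere
\]
\end{proof}

For our columns, the conditional second moment of the displacement can be controlled at no extra cost.

\begin{corollary}\label{cor:column}
Let $\mu$ be a rounded law, and let $\nu,\alpha,\beta$ be as above. There is a coupling $a\sim\alpha$, $b\sim\beta$ such that $k=b-a$ satisfies
\[
\E\Big[\big\|\E[k\mid a]\big\|^2+\big(\E[\|k\|^2\mid a]\big)^2\Big]\le\frac Cn\,\omega(H(\nu|\mu)).
\]
In the Talagrand case, $\omega(h)$ can be replaced by $h$.
\end{corollary}
\begin{proof}
For $x\sim\mu$, Lemma~\ref{lem:quad} shows that $\|x\|^2-\E\|x\|^2$ has $\psi_2$ norm at most $C/\sqrt n$. Comparing $f(x,\|x\|^2)$ with $f(x,\E\|x\|^2)$, we see that $(x,\|x\|^2)\in\CC(C/\sqrt n)$. Apply Proposition~\ref{prop:transport} to the images of $\mu,\nu$ under this injective map, and use $\|k\|^2=\|b\|^2-\|a\|^2-2\langle a,k\rangle$.

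In the Talagrand case we use Marton's inequality (\cite{Mar96}; see \cite[Theorem 1]{Sam00}). It states that a product measure $\mu'$ and any $\nu'$, taken in either order, have a coupling $(\xi,\xi')$ with
\[
\E\sum_jq_j^2\le2H(\nu'|\mu'),\qquad q_j=\PP(\xi_j\ne\xi'_j\mid\xi).
\]
Here $\mu$ is the image of a product measure $\mu'$ on a cube, under an affine map whose linear part has norm at most $n^{-1/2}$. Pulling back $d\nu/d\mu$ defines $\nu'$ with the same entropy. The images $a,b$ of $\xi,\xi'$ satisfy
\[
\|\E[k\mid\xi]\|^2\le\frac1n\sum_jq_j^2,\qquad \big(\E[\|k\|^2\mid\xi]\big)^2\le\Big(\frac1n\sum_jq_j\Big)^2\le\frac\gamma n\sum_jq_j^2 .
\]
Conclude with Jensen's inequality.
\end{proof}

\section{Persistence of convex concentration through products and inverses}

\begin{definition}
Let $Y\in\cM_{p,n}$ be deterministic, let $Z\in\cM_{p,n}$ be random with finitely many values, and put $D=Z-Y$. Define
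\[
\Delta(Y,Z)=\|\E D\|_F+\|\E DD^T\|_F+\|\E D^TD\|_F .
\]
For sets $S,T$, the \emph{second-order convex distance} $\Delta(T,S)$ is the infimum of $\Delta(Y,Z)$ over $Y\in T$ and $Z$ with values in $S$.
\end{definition}

With only the first term, this would be the distance from $T$ to the convex hull of $S$. The point of the next theorem is that the other two terms obey the same bound.

\begin{theorem}\label{thm:distance}
Let $S,T\subset\cB$ be Borel sets and let $0<t\le1$. If $\Delta(T,S)\ge t$, then
\[
\PP(W\in S)\,\PP(W\in T)\le\exp\Big(-\frac{cnt^2}{\log(e+1/t)}\Big).
\]
For columns of Talagrand type, the logarithm can be deleted.
\end{theorem}

We use Marton's sequential coupling \cite{Mar96}. The difficulty is that $DD^T$ is a sum of $n$ positive matrices, for which the triangle inequality loses a factor $\sqrt n$. We split it into a martingale and a predictable part, and show that the latter is small in Frobenius norm even though its trace may be large. This is similar in spirit to the improvement of Poincar\'e constants under convolution \cite{Cou20}.

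\begin{proof}
In the Talagrand case, read $\omega(h)=h$ throughout. It suffices to prove that, for $0<h\le n$,
\begin{equation}\label{eq:goal}
\PP(W\in S),\ \PP(W\in T)\ge e^{-h}\quad\Longrightarrow\quad\Delta(T,S)\le C\delta,\qquad\delta=\sqrt{\omega(h/n)}.
\end{equation}
Indeed, $C\delta<t$ for $h=cnt^2/\log(e+1/t)$ with $c$ small, or for $h=cnt^2$ in the Talagrand case.

We may replace the law of $W$ by a product $\mu=\bigotimes_i\mu_i$ of rounded laws. To see this, round so that the matrix moves by at most $\kappa\le1$ in Frobenius norm, and replace $S,T$ by the points of the support of $\mu$ within distance $\kappa$ of them. Their measures do not decrease, their elements have norm at most $\rho+1$, and moving these elements back changes $\Delta(Y,Z)$ by $O(\kappa)$. Finally let $\kappa\to0$.

\emph{Step 1: the coupling.} Let $\nu$ be $\mu(\cdot|S)$ or $\mu(\cdot|T)$, so that $H(\nu|\mu)\le h$. We construct $W\sim\mu$ and $W'\sim\nu$ column by column. Fix one of the two orders $(A,B)=(W,W')$ or $(W',W)$, and denote the columns of $A,B$ by $a_i,b_i$. Let $\cF_i$ be generated by the first $i$ pairs of columns. Given $\cF_{i-1}$, let $\nu_i$ be the conditional law under $\nu$ of the $i$th column given $w'_1,\dots,w'_{i-1}$. Couple $w_i\sim\mu_i$ and $w'_i\sim\nu_i$ by Corollary~\ref{cor:column}, with $(a,b)=(a_i,b_i)$. By the chain rule, $h_i=H(\nu_i|\mu_i)$ satisfies $\E\sum_ih_i\le h$.

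Let $D=B-A$, with columns $k_i$, and put
\[
m_i=\E[k_i\mid\cF_{i-1},a_i],\qquad \Gamma_i=\E[k_ik_i^T\mid\cF_{i-1},a_i],\qquad\tau_i=\tr\Gamma_i .
\]
Then $\E[\|m_i\|^2+\tau_i^2\mid\cF_{i-1}]\le C\omega(h_i)/n$. With $M=(m_1,\dots,m_n)$, concavity of $\omega$ gives
\begin{equation}\label{eq:cost}
\E\|M\|_F^2+\E\sum_i\tau_i^2\le C\delta^2 .
\end{equation}
Also $\E\|A\|^2+\E\|D\|^2\le C$, because $\|W'\|\le\rho+1$ and $\E\|W\|^2\le C$.

In either order, the conditional law of $(a_{i+1},\dots,a_n)$ given $\cF_i$ depends only on $a_1,\dots,a_i$. Hence, for $\cF_i$-measurable $U$,
\begin{equation}\label{eq:tower}
\E[U\mid A]=\E\big[\,\E[U\mid\cF_{i-1},a_i]\ \big|\ A\big].
\end{equation}
In particular $\E[D|A]=\E[M|A]$, so $\E\|\E[D|A]\|_F^2\le C\delta^2$.

\emph{Step 2: the matrix $D^TD$.} By \eqref{eq:tower}, the diagonal entries of $\E[D^TD|A]$ are $\E[\tau_i|A]$, and its entry $(i,j)$ for $i<j$ is $\E[(D^TM)_{ij}|A]$. By \eqref{eq:cost} and Cauchy--Schwarz,
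\[
\E\big\|\E[D^TD|A]\big\|_F\le\E\Big(\sum_i\tau_i^2\Big)^{1/2}+2\,\E\big[\|D\|\|M\|_F\big]\le C\delta .
\]

\emph{Step 3: the matrix $DD^T$.} By \eqref{eq:tower}, $\E[DD^T|A]=\E[\sum_i\Gamma_i|A]$. Write $\E_{i-1}=\E[\cdot|\cF_{i-1}]$. Martingale differences are orthogonal and $\|\Gamma_i\|_F\le\tau_i$, so
\[
\E\Big\|\sum_i(\Gamma_i-\E_{i-1}\Gamma_i)\Big\|_F^2\le\E\sum_i\tau_i^2\le C\delta^2 .
\]
For the predictable part, expanding $b_i=a_i+k_i$ gives
\begin{equation}\label{eq:predictable}
\E_{i-1}\Gamma_i=\E_{i-1}[b_ib_i^T-a_ia_i^T]-\E_{i-1}[m_ia_i^T+a_im_i^T].
\end{equation}
The first term depends only on the marginals. For real $P$ with $\|P\|_F\le1$ and $0<\lambda\le cn$, Lemma~\ref{lem:quad} and \eqref{eq:entropy} give $\int x^TPx\,d(\nu_i-\mu_i)\le h_i/\lambda+C\lambda/n^2$. Optimizing in $\lambda$ and $P$,
\[
\big\|\E_{i-1}[b_ib_i^T-a_ia_i^T]\big\|_F\le\frac Cn\big(\sqrt{h_i}+h_i\big).
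\]
In particular $\|\E_{i-1}a_ia_i^T\|\le C(1+h_i)/n$ in either order. Cauchy--Schwarz applied to $\E_{i-1}\langle m_i,Pa_i\rangle$ now yields
\[
\|\E_{i-1}m_ia_i^T\|_F\le\big(\E_{i-1}\|m_i\|^2\big)^{1/2}\|\E_{i-1}a_ia_i^T\|^{1/2}\le\frac Cn\sqrt{\omega(h_i)(1+h_i)} .
\]
Since $\omega(h_i)\ge h_i$, this last expression bounds both terms of \eqref{eq:predictable}. Therefore
\[
\E\sum_i\|\E_{i-1}\Gamma_i\|_F\le C\Big(\frac1n\E\sum_i\omega(h_i)\Big)^{1/2}\Big(1+\frac hn\Big)^{1/2}\le C\delta ,
\]
and $\E\|\E[DD^T|A]\|_F\le C\delta$.

\emph{Step 4: conclusion.} Let $\Phi(Y)=(Y,YY^T,Y^TY)$, and norm such triples by the sum of the Frobenius norms. We have
\begin{equation}\label{eq:expand}
BB^T-AA^T=DD^T+DA^T+AD^T,
\end{equation}
and similarly for $B^TB-A^TA$. Steps 1--3 thus give $\E\|\E[\Phi(B)|A]-\Phi(A)\|\le C\delta$.

Let $f$ be the distance to the convex hull of $\Phi(S)$. It is convex and $1$-Lipschitz, so Jensen's inequality gives $\E f(\Phi(A))\le\E f(\Phi(B))+C\delta$. Using this once in each order,
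\[
\int f\circ\Phi\,d\mu(\cdot|T)\le\int f\circ\Phi\,d\mu+C\delta\le\int f\circ\Phi\,d\mu(\cdot|S)+2C\delta=2C\delta .
\]
So there are $Y\in T$ and $Z$ with values in $S$ such that $\|\E\Phi(Z)-\Phi(Y)\|\le2C\delta$. Apply \eqref{eq:expand} and its analogue to $(Y,Z)$. Since $\|Y\|\le\rho+1$, this proves \eqref{eq:goal}.
\end{proof}

The theorem transfers convex concentration to any map that almost commutes with averaging.

\begin{corollary}\label{cor:transfer}
Let $\cG\subset\cB$ be Borel with $\PP(W\in\cG)\ge1/4$. Let $\Psi$ be a measurable map from $\cG$ to a space of matrices such that, for some $\lambda>0$,
\begin{equation}\label{eq:second}
\|\E\Psi(Z)-\Psi(Y)\|_F\le\lambda\Delta(Y,Z)
\end{equation}
whenever $Y\in\cG$ and $Z$ takes finitely many values in $\cG$. Let $F$ be quasi-convex and $1$-Lipschitz, and let $m$ be a median of $F(\Psi(W))$ given $W\in\cG$. Then, for $0<t\le1$,
\[
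\PP\big(W\in\cG,\ |F(\Psi(W))-m|\ge\lambda t\big)\le16\exp\Big(-\frac{cnt^2}{\log(e+1/t)}\Big).
\]
For columns of Talagrand type, the logarithm can be deleted.
\end{corollary}
\begin{proof}
For $u\in\R$, put $S=\cG\cap\{F\circ\Psi\le u\}$ and $T=\cG\cap\{F\circ\Psi\ge u+\lambda t\}$. If $Z$ has values in $S$, then $F(\E\Psi(Z))\le u$. So \eqref{eq:second} gives $\Delta(T,S)\ge t$. Apply Theorem~\ref{thm:distance} with $u=m$ and with $u=m-\lambda t$. In each case one of the two sets has probability at least $1/8$.
\end{proof}

Inverses of affine functions of $W$ satisfy \eqref{eq:second}. Write $\widehat Y=\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$.

\begin{proposition}\label{prop:inverse}
Let $L(Y)=L_0+\sum_lU_l\widehat YV_l$ be a square matrix, with deterministic complex coefficients and $\sum_l\|U_l\|\|V_l\|\le\sigma$. On any set where $G=L^{-1}$ exists and $\|G\|\le R$, the map $G$ satisfies \eqref{eq:second} with $\lambda=2\sigma R^2+\sigma^2R^3$.
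\end{proposition}
\begin{proof}
Let $D=Z-Y$. We first show that any random matrix $N$ with $\|N\|\le1$, possibly depending on $D$, satisfies
\begin{equation}\label{eq:sandwich}
\|\E\widehat DN\widehat D\|_F\le\|\E\widehat D^2\|_F .
\end{equation}
Put $P=(\E\widehat D^2)^{1/2}$. By Cauchy--Schwarz, $|u^*\E[\widehat DN\widehat D]v|\le\|Pu\|\|Pv\|$ for all $u,v$. Thus $\E\widehat DN\widehat D=PN_0P$ with $\|N_0\|\le1$. H\"older's inequality for Schatten norms gives $\|PN_0P\|_F\le(\tr P^4)^{1/2}$, which is \eqref{eq:sandwich}.

With $\mathcal D=\sum_lU_l\widehat DV_l$, the resolvent identity used twice reads
\begin{equation}\label{eq:resolvent}
G(Z)-G(Y)=-G(Y)\mathcal DG(Y)+G(Y)\mathcal DG(Z)\mathcal DG(Y).
\end{equation}
Take expectations. The first term has Frobenius norm at most $\sqrt2\sigma R^2\|\E D\|_F$. Apply \eqref{eq:sandwich} to each $\E[\widehat DV_lG(Z)U_{l'}\widehat D]$. This bounds the second term by $\sigma^2R^3(\|\E DD^T\|_F+\|\E D^TD\|_F)$.
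\end{proof}

\begin{remark}\label{rem:poly}
A product $N_1\cdots N_m$ is the upper right block of $(I-N)^{-1}$, where $N$ has the blocks $N_j$ on its superdiagonal. So \eqref{eq:second} holds on $\cB$, with $\lambda$ independent of $n$, for every fixed polynomial in $W$, $W^T$ and deterministic matrices of bounded norm. Corollary~\ref{cor:transfer} then gives their convex concentration.
\end{remark}

\section{Concentration of the resolvent of the sample covariance matrix}

\subsection{Linearization and concentration zone}

Put $V=X/\sqrt n=\E X/\sqrt n+\sigma W$. For $\zeta\notin\Sp$, the Schur complement formula gives
\[
G^\zeta:=\begin{pmatrix}\zeta I_p&V\\V^T&I_n\end{pmatrix}^{-1}=\begin{pmatrix}Q^\zeta&-Q^\zeta V\\-V^TQ^\zeta&I_n+V^TQ^\zeta V\end{pmatrix}.
\]
The inverted matrix has the form $L_0+\sigma\widehat W$. If $d=d(\zeta,\Sp)$, the singular value decomposition shows that
\[
\|Q^\zeta\|=\frac1d,\qquad\|V^TQ^\zeta V\|\le\min\Big(1+\frac{|\zeta|}d,\frac{\|V\|^2}d\Big),\qquad\|Q^\zeta V\|^2\le\|Q^\zeta\|\|V^TQ^\zeta V\|.
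\]
Hence, if $d\ge\varepsilon/2$ and $\min(|\zeta|,\|\E X\|^2/n)\le K^2+\varepsilon$,
\begin{equation}\label{eq:Gbound}
\|G^\zeta\|\le C(1+\|W\|^2).
\end{equation}
We identify events with sets of values of $W$, and put $\cG=\cA\cap\cB$. By hypothesis and \eqref{eq:ball}, $\PP(\cG)\ge1/4$.

\begin{lemma}\label{lem:zone}
We have $\PP(\cA^c)\le\PP(\cG^c)\le Ce^{-cn}$.
\end{lemma}
\begin{proof}
Let $\zeta=\re z+i\sqrt{(\im z)^2+\varepsilon^2}$, so that $\|Q^\zeta\|=(d(z,\Sp)^2+\varepsilon^2)^{-1/2}$. This norm is at most $1/(\sqrt2\varepsilon)$ on $S=\cB\cap\{d(z,\Sp)\ge\varepsilon\}$, and at least $2/(\sqrt5\varepsilon)$ on $T=\cB\setminus\cA$. So $\|\E Q^\zeta(Z)-Q^\zeta(Y)\|_F\ge c$ for $Y\in T$ and $Z$ with values in $S$. By \eqref{eq:Gbound}, Proposition~\ref{prop:inverse} applies to $G^\zeta$ on all of $\cB$, and gives $\Delta(T,S)\ge c$. Since $\PP(S)\ge1/4$, Theorem~\ref{thm:distance} yields $\PP(T)\le4e^{-cn}$. Add \eqref{eq:ball}.
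\end{proof}

\subsection{Convex observations}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
By \eqref{eq:Gbound} and Proposition~\ref{prop:inverse}, $Q^z$ satisfies \eqref{eq:second} on $\cG$ with $\lambda=C\sigma$. Let $m$ be a median of $F(Q^z)$ given $\cG$, and put $U=(F(Q^z)-m)/\sigma$. Corollary~\ref{cor:transfer} and Lemma~\ref{lem:zone} give
\[
\PP_\cA(|U|\ge t)\le C\exp\big(-cnt^2/\log(e+1/t)\big),\qquad0<t\le1 .
\]
For $t\ge1$ the probability is therefore at most $Ce^{-cn}$.

It remains to replace the median by the mean. For $W\in\cA$ and $Y\in\cG$, the resolvent identity and \eqref{eq:Gbound} give $\|Q^z(W)-Q^z(Y)\|_F\le C\sigma\sqrt n(1+\|W\|)^3$. Hence $\E_\cA U^2\le Cn$, and $\E_\cA[|U|1_{|U|\ge1}]\le Ce^{-cn}$ by Cauchy--Schwarz. Integrating the tail on $(0,1]$ then gives $\E_\cA|U|\le t_0:=C\sqrt{\log(en)/n}$. For $t\ge2t_0$, centering at the mean only changes the constants. For $t\le2t_0$, the exponent in (a) is bounded, and the claim holds once $C$ is large.

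In the Talagrand case the same argument applies without logarithms, with $t_0=C/\sqrt n$.
\end{proof}

\begin{remark}[Eigenspaces]\label{rem:proj}
Let $\mathcal C\subset\{|\zeta|\le K^2\}$ be a circle with $\PP(d(\mathcal C,\Sp)\ge\varepsilon)\ge1/2$, and let $\Pi=\frac1{2\pi i}\oint_{\mathcal C}Q^\zeta d\zeta$ be the spectral projector. Lemma~\ref{lem:zone}, applied on an $\varepsilon/4$-net of $\mathcal C$, shows that $\cB\cap\{d(\mathcal C,\Sp)\ge\varepsilon/4\}$ has probability at least $1-Ce^{-cn}$. On this set we may integrate \eqref{eq:second} along $\mathcal C$. So Corollary~\ref{cor:transfer} applies to $\Pi$ with $\lambda=C\sigma$. It covers, for example, the errors $\|\Pi-\Pi_0\|$ and $\|\Pi-\Pi_0\|_F$ relative to any deterministic projector $\Pi_0$.
\end{remark}

\subsection{Linear observations}

To remove the logarithm we use the entropy method with subgaussian and subexponential bounds on each coordinate, an approach taken from Maurer and Pontil \cite{MP21}.

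\begin{proposition}\label{prop:linear}
Let $G=(L_0+\sigma\widehat W)^{-1}$ satisfy $\|G\|\le C$ on $\cG$. For $A\in\cM_{p+n}(\C)$ with $\|A\|_F\le1$, put $f=\sigma^{-1}\re\tr(AG)$, and let $m$ be its median given $\cG$. Then
\[
\PP\big(\cG\cap\{|f-m|\ge t\}\big)\le Ce^{-cnt^2},\qquad0<t\le1 .
\]
\end{proposition}
\begin{proof}
We work under the product $\mu=\bigotimes_i\mu_i$ of the truncated laws, for which $\mu(\cG^c)\le Ce^{-cn}$. Vectors of $\R^p$ are identified with the first $p$ coordinates of $\R^{p+n}$.

\emph{Step 1: changing one column.} Fix $W\in\cG$, and write $G=G(W)$ and $B=GAG$. With $e=e_{p+i}$, define
\[
a_i(W)=\|Be\|+\|B^Te\|+\|Bw_i\|+\|B^Tw_i\|+n^{-1/2}.
\]
Since $\|B\|_F\le C$ and $\|W\|\le\rho$,
\begin{equation}\label{eq:sum}
\sum_ia_i(W)^2\le C .
\end{equation}
Let $W_x$ be $W$ with its $i$th column replaced by $x$, and let $\cG_i=\{x:W_x\in\cG\}$. Then $\widehat W_x-\widehat W=U_xJU_x^T$, where $U_x$ has the two columns $x-w_i$ and $e$, and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Introduce the $2\times2$ matrices
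\[
M_x=U_x^TBU_x,\qquad N_x=U_x^TGU_x,\qquad\Theta_x=J-\sigma JU_x^TG(W_x)U_xJ ,
\]
the last one only for $x\in\cG_i$. For such $x$ we have $\|\Theta_x\|\le C$. The resolvent identity and \eqref{eq:resolvent} give
\[
\Theta_x=(J+\sigma N_x)^{-1},\qquad f(W_x)-f(W)=-\re\tr(\Theta_xM_x).
\]
In particular $\Theta_x-\Theta_{x'}=\sigma\Theta_x(N_{x'}-N_x)\Theta_{x'}$. Let $\bar M,\bar N$ be the $\mu_i$-means of $M_x,N_x$. For $x,x'\in\cG_i$ we obtain
\begin{equation}\label{eq:osc}
|f(W_x)-f(W_{x'})|\le\chi(x)+\chi(x'),\qquad\chi(x)=C\|M_x-\bar M\|+C\|\bar M\|\|N_x-\bar N\| .
\end{equation}

Each entry of $M_x$ is an affine function of $x$ whose constant term and gradient have norm at most $Ca_i$, except that one entry also contains $x^TBx$. By Lemma~\ref{lem:quad}, this quadratic form has mean $O(\sqrt p/n)$ and centered $\psi_1$ norm $O(1/n)$. Thus $\|\bar M\|\le Ca_i$. By the last part of the same lemma, $\|N_x-\bar N\|$ has $\psi_2$ norm $O(n^{-1/2})$. Consequently
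\[
\chi\le\chi_1+\chi_2,\qquad\|\chi_1\|_{\psi_1(\mu_i)}\le C/n,\qquad\|\chi_2\|_{\psi_2(\mu_i)}\le Ca_i(W)/\sqrt n .
\]

\emph{Step 2: the entropy in one column.} Let $\phi=\max(-1,\min(1,f-m))$ on $\cG$, and $\phi=0$ elsewhere. Fix all columns but the $i$th, and let $|\lambda|\le cn$. Jensen's inequality gives
\begin{equation}\label{eq:pair}
\Ent_{\mu_i}(e^{\lambda\phi})\le\iint\frac\lambda2\big(\phi(x)-\phi(x')\big)\big(e^{\lambda\phi(x)}-e^{\lambda\phi(x')}\big)\,d\mu_i(x)\,d\mu_i(x').
\end{equation}
The integrand is at most $2\lambda^2e^{|\lambda|}$. So pairs outside $\cG_i^2$ contribute at most $4\lambda^2e^{|\lambda|}\mu_i(\cG_i^c)$. If $\mu_i(\cG_i)<1/2$, this quantity bounds the entire integral.

Otherwise, let $\Lambda$ be the logarithmic Laplace transform of the centered $\phi$ under $\mu_i(\cdot|\cG_i)$. Truncation preserves \eqref{eq:osc}, and conditioning on $\cG_i$ increases the Orlicz norms by at most a constant factor. By symmetrization, and since $a_i^2\ge1/n$,
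\[
\Lambda(2\lambda)\le\log\int\cosh(4\lambda\chi)\,d\mu_i(\cdot|\cG_i)\le\frac{C\lambda^2}n\,a_i(W)^2 .
\]
This holds for \emph{every} $W\in\cG$ with the given other columns. As $\Lambda$ is convex and nonnegative, $\lambda\Lambda'(\lambda)\le\Lambda(2\lambda)$. The contribution of $\cG_i^2$ to \eqref{eq:pair} equals $\mu_i(\cG_i)\lambda\Lambda'(\lambda)\int_{\cG_i}e^{\lambda\phi}d\mu_i$. In both cases, therefore,
\[
\Ent_{\mu_i}(e^{\lambda\phi})\le\frac{C\lambda^2}n\int_{\cG_i}a_i^2e^{\lambda\phi}\,d\mu_i+4\lambda^2e^{|\lambda|}\mu_i(\cG_i^c).
\]

\emph{Step 3: tensorization.} Subadditivity of entropy \cite[Proposition 5.6]{Led01} and \eqref{eq:sum} give
\[
\Ent_\mu(e^{\lambda\phi})\le\frac{C\lambda^2}n\E_\mu e^{\lambda\phi}+4n\lambda^2e^{|\lambda|}\mu(\cG^c).
\]
Since $\E_\mu e^{\lambda\phi}\ge e^{-|\lambda|}$, the first term absorbs the second for $|\lambda|\le c'n$ with $c'$ small. Herbst's argument yields $\log\E_\mu e^{\lambda(\phi-\E_\mu\phi)}\le C\lambda^2/n$ in this range. As $|\phi|\le1$, it follows that $\mu(|\phi-\E_\mu\phi|\ge t)\le2e^{-cnt^2}$ for all $t$. Finally, $0$ is a median of $\phi$, so $|\E_\mu\phi|\le C/\sqrt n$.
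\end{proof}

Part (c) of Theorem~\ref{thm:main} follows. Apply the proposition to $A$ and $iA$, padded with zeros, and pass from the median to the mean as in the proof of (b).

\subsection{The deterministic equivalent}

The proof of (d) follows the leave-one-out scheme of \cite{Lou22,Lou26}. Stability is read from the imaginary part of the equation, as is usual for Dyson equations \cite{AEK19}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
We may take $\sigma=K$ and, by symmetry, $\im z\ge0$. Let $v_i=x_i/\sqrt n$ and $S_i=\Sigma_i/n$. Lemma~\ref{lem:quad} applies to $v_i$ with $s=K/\sqrt n$, so $\|S_i\|\le C/n$. For $\zeta=z+i\eta$, $\eta\ge0$, put
\[
Q=Q^\zeta,\qquad M=\E[Q\mid\cG],\qquad R(P)=\sum_i\frac{S_i}{1-\tr(S_iP)},\qquad\Xi(P)=(\zeta I_p-R(P))^{-1}.
\]
All estimates below are uniform in $\eta$. Since $d(\zeta,\Sp)\ge d(z,\Sp)$, on $\cG$ we have $\|V\|\le C$, $\|G^\zeta\|\le C$ and $\|Q\|\le C/(1+|\zeta|)$. Lemma~\ref{lem:zone} gives $\|M-\E_\cA Q\|_F\le Ce^{-cn}$.

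\emph{Step 1: $M$ is almost a fixed point of $\Xi$.} Let $Q_{-i}$ be the resolvent at $\zeta$ of $VV^T-v_iv_i^T$. Let $\cA_i$ be the event that this matrix has no eigenvalue within distance $\varepsilon/4$ of $z$. It is independent of $v_i$. On $\cA_i^c$, choose such an eigenvalue $\lambda$ and a unit eigenvector $u$, as measurable functions of the other columns. On $\cG\setminus\cA_i$,
\[
\varepsilon/4\le\|(VV^T-\lambda)u\|=\|v_i\||u^Tv_i|\le C|u^Tv_i|,
\]
which has probability at most $Ce^{-cn}$. Thus $\cG'=\cG\cap\bigcap_i\cA_i$ has probability at least $1-Ce^{-cn}$. In the rest of this step, expectations and $L^2$ norms are conditional on $\cG'$. On this event,
\[
\beta_i:=\frac1{1-v_i^TQ_{-i}v_i}=1+v_i^TQv_i=O(1),\qquad Q=Q_{-i}+\beta_iQ_{-i}v_iv_i^TQ_{-i},
\]
and $Qv_i=\beta_iQ_{-i}v_i$.

For deterministic $A$, put $\theta_i(A)=v_i^TAQ_{-i}v_i-\tr(S_iAM)$. Then
\[
\theta_i(A)=\big[v_i^TAQ_{-i}v_i-\tr(S_iAQ_{-i})\big]-\beta_iv_i^TQ_{-i}S_iAQ_{-i}v_i+\tr(S_iA(Q-M)).
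\]
By Lemma~\ref{lem:quad}, the bracket has $L^2$ norm $O(\|A\|_F/n)$. It is centered given $\cA_i$, so its mean given $\cG'$ is $O(e^{-cn}\|A\|_F)$. The other two terms have $L^2$ norm $O(\|S_iA\|_F/\sqrt n)$, by Lemma~\ref{lem:quad} and Proposition~\ref{prop:linear} respectively. Hence
\begin{equation}\label{eq:theta}
\|\theta_i(A)\|_{L^2}\le Cn^{-1}\|A\|_F,\qquad|\E\theta_i(A)|\le Cn^{-3/2}\|A\|_F .
\end{equation}

Take $A=I_p$. Since $|\beta_i|\le C$, \eqref{eq:theta} shows that $b_i=(1-\tr(S_iM))^{-1}$ is bounded for $n\ge C$. Moreover
\[
\beta_i-b_i=\beta_ib_i\theta_i(I_p)=b_i^2\theta_i(I_p)+\beta_ib_i^2\theta_i(I_p)^2 ,
\]
so $\|\beta_i-b_i\|_{L^2}\le C/\sqrt n$ and $|\E\beta_i-b_i|\le C/n$. For $\|A\|_F\le1$ we have $|\tr(S_iAM)|\le C/\sqrt n$, and therefore
\begin{align*}
&\E[v_i^TAQv_i]-b_i\tr(S_iAM)\\
&\qquad=\E[(\beta_i-b_i)\theta_i(A)]+b_i\E\theta_i(A)+(\E\beta_i-b_i)\tr(S_iAM)=O(n^{-3/2}).
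\end{align*}
Sum over $i$ and use $\sum_iQv_iv_i^T=\zeta Q-I_p$. This matrix is bounded on $\cG$, so replacing $\cG'$ by $\cG$ costs an exponentially small error. We get $\|M(\zeta I_p-R(M))-I_p\|_F\le C/\sqrt n$. Thus $N=\Xi(M)$ exists, $N^T=N$, and
\begin{equation}\label{eq:approx}
\|N-M\|_F\le C/\sqrt n,\qquad\|N\|\le C/(1+|\zeta|).
\end{equation}

\emph{Step 2: stability.} The derivative of $\Xi$ at $M$ is $\cT H=N\big(\sum_ib_i^2\tr(S_iH)S_i\big)N$. It satisfies
\begin{equation}\label{eq:smooth}
\|\cT H\|\le C\|N\|^2\max_i|\tr(S_iH)|\le C\|N\|^2\min\big(\|H\|,\|H\|_F/\sqrt n\big).
\end{equation}
We claim that $(I-\cT)^{-1}$ is bounded by a constant as an operator for the spectral norm. By \eqref{eq:approx} and \eqref{eq:smooth}, this is clear for $|\zeta|\ge C_0$, with $C_0$ a large constant.

Suppose $|\zeta|\le C_0+1$ and $\im\zeta\ge n^{-1/4}$. Put
\[
\kappa_i=-\frac{\im\tr(S_iM)}{\im\zeta}=\tr\big(S_i\E[QQ^*|\cG]\big).
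\]
Both $\kappa_i$ and $\tr(S_iNN^*)$ lie between $c\tr S_i$ and $C\tr S_i$, because $Q$, $N$ and their inverses are bounded. The definition of $N$ gives
\[
-\frac{\im N}{\im\zeta}=NN^*+\sum_j|b_j|^2\kappa_jNS_jN^* .
\]
Take the trace against $S_i$. By \eqref{eq:approx}, the left side becomes $\kappa_i(1+O(n^{-1/4}))$. Hence
\[
\sum_j|b_j|^2\tr(S_iNS_jN^*)\kappa_j\le(1-c)\kappa_i .
\]
Cauchy--Schwarz and $N^T=N$ give $|\tr(S_iNS_jN)|\le\tr(S_iNS_jN^*)$. By induction, $|\tr(S_i\cT^kH)|\le C(1-c)^k\kappa_i\|H\|$. By \eqref{eq:smooth}, the Neumann series converges and its sum is bounded.

If $|\zeta|\le C_0$ and $\im\zeta<n^{-1/4}$, replace $\zeta$ by $\zeta+in^{-1/4}$. This changes $M$, $b_i$, $N$, and hence $\cT$, by $O(n^{-1/4})$ for the spectral norm. The claim follows by perturbation.

Finally, $(I-\cT)^{-1}=I+(I-\cT)^{-1}\cT$. Together with \eqref{eq:smooth} and $\|\cdot\|_F\le\sqrt p\|\cdot\|$, this bounds $(I-\cT)^{-1}$ for the Frobenius norm as well.

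\emph{Step 3: continuity.} If $\|H\|_F\le1$, then $\|R(M+H)-R(M)\|\le C/\sqrt n$. So $\Xi$ is holomorphic on this Frobenius ball, with $\|\Xi-N\|_F\le C$. By Cauchy's estimates, its second derivative is bounded on the ball of radius $1/2$. A fixed point $M+H$ in the smaller ball satisfies
\[
(I-\cT)H=N-M+O(\|H\|_F^2).
\]
Therefore every fixed point has either $\|H\|_F\le C/\sqrt n$ or $\|H\|_F\ge c$.

For $\eta>0$, $\tilde Q^\zeta$ is a fixed point by \eqref{eq:fixed}. The difference $\tilde Q^\zeta-M$ is continuous in $\eta$ and tends to $0$ as $\eta\to\infty$. So the first alternative holds for all $\eta>0$.

As $\eta\downarrow0$, every limit point of $\tilde Q^\zeta$ is a fixed point for $\zeta=z$, within $C/\sqrt n$ of $M$. Two such points $M+H$ and $M+H'$ satisfy $\|(I-\cT)(H-H')\|_F\le Cn^{-1/2}\|H-H'\|_F$, so they coincide. Thus $\tilde Q^z$ exists and obeys the stated bound. The tail estimate follows from (c).
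\end{proof}

\appendix
\section{Proofs of the optimality statements}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
We shorten a few columns at random. Convex functions of $X$ barely notice this, but a convex function of the resolvent does.

Let $m=\lfloor n^{1/8}\rfloor$ and $\delta=\sqrt{(\log m)/n}$. The nonconstant rows of a Sylvester--Hadamard matrix provide coordinate projections $P_1,\dots,P_m$ of $\R^n$ with $\tr P_i=n/2$ and $\tr(P_iP_j)=n/4$ for $i\ne j$. Let $\xi_i$ be uniform on $\{-1,1\}^n$ and let $\epsilon_i$ be Bernoulli with mean $1/m$, all independent. Put
\[
\theta_i=1-\delta\epsilon_i,\qquad x_i=\sqrt2\,\theta_iP_i\xi_i\quad(i\le m),\qquad x_i=0\quad(i>m).
\]

\emph{Concentration of $X$.} Let $f$ be convex and $1$-Lipschitz, and put $g(\theta)=\E_\xi f(X)$ for $\theta\in\R^m$. Talagrand's theorem, applied conditionally on $\theta$, gives $\|f(X)-g(\theta)\|_{\psi_2}\le C$. The function $g$ is convex, $\sqrt n$-Lipschitz, and even in each coordinate. It is therefore nondecreasing in each coordinate on $\R_+^m$. If $\sqrt n\,a$ is a subgradient at $\mathbf 1=(1,\dots,1)$, then $\|a\|\le1$ and
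\[
0\le g(\mathbf 1)-g(\theta)\le\sqrt{\log m}\sum_ia_i\epsilon_i .
\]
The right side has mean at most $\sqrt{(\log m)/m}$. Its centered $\psi_2$ norm is bounded, by independence and $\|\epsilon_i\|_{\psi_2}\le(\log m)^{-1/2}$. Hence $X\in\CC(C)$.

\emph{The observation.} The function
\[
F(M)=\max_{i\le m}\ \max\{-\re u^TMu:\ u\in\R^n,\ \|u\|=1,\ P_iu=u\}
\]
is convex and $1$-Lipschitz. Put $V=(x_1,\dots,x_m)/\sqrt n$, $\Gamma=V^TV$, $\Gamma_i=V^TP_iV$, and $q(\lambda)=(\lambda^2+\frac14)^{-1}$. At $z=i/2$ we have $-\re Q^z=Vq(\Gamma)V^T$, so
\[
F(Q^z)=\max_{i\le m}\lambda_{\max}(H_i),\qquad H_i=q(\Gamma)^{1/2}\Gamma_iq(\Gamma)^{1/2}.
\]

By Hoeffding's inequality, with probability $1-o(1)$ all off-diagonal entries of $\Gamma$ and of the $\Gamma_i$ are $O(\sqrt{(\log n)/n})$. The diagonal entries are $\Gamma_{jj}=\theta_j^2$, $(\Gamma_i)_{ii}=\theta_i^2$, and $(\Gamma_i)_{jj}=\theta_j^2/2$ for $j\ne i$. Put $D_i=\frac12(I_m+e_ie_i^T)$. On this event,
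\[
\|\Gamma-I_m\|,\ \|\Gamma_i-D_i\|\le r:=Cm\sqrt{(\log n)/n},\qquad r^2=o(n^{-1/2}),
\]
and
\[
H_i=q(1)\Gamma_i+\tfrac12q'(1)\big((\Gamma-I_m)D_i+D_i(\Gamma-I_m)\big)+O(r^2).
\]
Thus $H_i$ is an $O(r)$ perturbation of $q(1)D_i$, whose top eigenvector is $e_i$, with spectral gap $q(1)/2$. It follows that
\[
\lambda_{\max}(H_i)=(H_i)_{ii}+O(r^2)=q(1)\theta_i^2+q'(1)(\theta_i^2-1)+O(r^2).
\]
Since $q(1)=4/5$ and $q'(1)=-32/25$, with probability $1-o(1)$,
\[
F(Q^z)=\frac45+\frac{24}{25}\,\delta\max_{i\le m}\epsilon_i+o(n^{-1/2}).
\]
The maximum equals $0$ or $1$, with probabilities tending to $1/e$ and $1-1/e$. Both exceed $1/3$, and $\delta\asymp\sqrt{(\log n)/n}$.
\end{proof}

\begin{remark}
Under the columnwise hypothesis of Theorem~\ref{thm:main}, the exponent in (a) is sharp across the range $\sqrt{(\log n)/n}\lesssim t\lesssim1$. We use the two-point laws of \cite{HT21}. For an integer $1\le k\le n/2$, let $x_i=(\sqrt n+\sqrt{\log(n/k)}\,\epsilon_i)e_i$, with independent Bernoulli variables $\epsilon_i$ of mean $k/n$. Each column is in $\CC(C)$. At $z=-1$, the observation $F=\|Q^z+\frac12I_n\|_F$ equals $\delta'(\sum_i\epsilon_i)^{1/2}$, with $\delta'\asymp\sqrt{\log(n/k)/n}$. So $t=\E F\asymp\sqrt{(k/n)\log(n/k)}$, and
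\[
\PP(|F-\E F|\ge t)\ge\PP(F=0)\ge e^{-2k}\ge\exp\big(-Cnt^2/\log(e+1/t)\big).
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Let $p=n/2$, and let $X_0/\sqrt n$ consist of the first $p$ rows of a Haar matrix in $SO(n)$. Let $u$ be an independent uniform unit vector of $\R^p$, and put $X_1=(I_p-uu^T)X_0$. Both matrices are $C\sqrt n$-Lipschitz functions of the Haar matrix and of $u$. Concentration on $SO(n)$ and on the sphere \cite[Chapter 2]{Led01} shows that both are in $\CC(C)$.

The matrix $X_1$ is the average of $X_0$ and $(I_p-2uu^T)X_0$, which have the same law. Also $\E[X_1|X_0]=(1-1/p)X_0$ and $\|X_0\|_F/p=\sqrt2$. So every convex $1$-Lipschitz $f$ satisfies
\[
\E f(X_0)-\sqrt2\le\E f(X_1)\le\E f(X_0).
\]
The equal mixture $X$ of $X_0$ and $X_1$ is therefore in $\CC(C)$. But $XX^T/n$ equals $I_p$ in the first case and $I_p-uu^T$ in the second. At $z=-1$, the corresponding values of $\|Q^z\|$ are $1/2$ and $1$.
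\end{proof}

\end{document}
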